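\documentclass[11pt]{article}

\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage{enumerate}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{deff}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\si}{\sigma_{\infty}}
\DeclareMathOperator{\bw}{bw}
\DeclareMathOperator{\tw}{tw}
\DeclareMathOperator{\spr}{sp}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\Var}{Var}

\title{On the tightness of partition bounds for the bandwidth of vertex-transitive graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that the bandwidth of a connected vertex-transitive graph on $n$ vertices equals, up to an absolute constant
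factor, $n$ divided by the largest distance between two sets that each contain a third of the vertices. Thus the
minimum cut bound, applied to the powers of the graph, is tight up to a constant for all such graphs. We then show that
the analogous bound for partitions into $(1/\eps)^{O(1)}$ parts is within a factor $1+\eps$ of the bandwidth, whatever
the order and the degree, apart from a class of ring-like exceptions. For the exceptions the factor is at most
$3/2+\eps$, and $3/2$ is best possible. It follows that the bandwidth of a connected vertex-transitive graph is
determined up to a constant by its spread constant, and also by the treewidths of its powers. When the diameter is at
least a fixed power of $n$, the value of the bandwidth of such a graph can be approximated in cubic time within
$3/2+\eps$, and within $1+\eps$ apart from the same exceptions.
\end{abstract}

\section{Introduction}

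The bandwidth $\si(G)$ of a graph $G$ on $n$ vertices is the least $b$ for which the vertices can be numbered
$1,\dots,n$ so that the numbers at the ends of each edge differ by at most $b$. It is NP-hard to approximate within any
constant factor, even for caterpillars \cite{DFU}. Among graphs with much symmetry it is known exactly for the hypercube
\cite{Ha66}, and asymptotically for Hamming graphs \cite{Ha03} and Kneser graphs \cite{JMY} in certain ranges of the
parameters. Each of these results requires a labeling that is designed for the family at hand.

Many general lower bounds come from partitions. One cuts a labeling into a few intervals, forgets the order inside each
interval, and shows that the resulting partition cannot exist. With three intervals this leads to the minimum cut
problem, which underlies the eigenvalue bounds in \cite{JM,HRMP,Hae} and the semidefinite programming (SDP) bound of
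Povh and Rendl \cite{PR}. Van Dam and Sotirov \cite{DS} strengthened the SDP bound by fixing two vertices, and used
symmetry to compute it for Hamming, Johnson, and Kneser graphs. Rendl, Sotirov, and Truden \cite{RST} extended the
partition approach to more than three parts.

In the tables of \cite{DS} the lower bound is always within a factor $1.4$ of the best labeling found. This raises the
question how much of the bandwidth of a graph with symmetry is determined by partitions into a few parts. For general
graphs the answer is `almost nothing', because the bandwidth may be decided by a tiny subgraph. Here we answer the
question for vertex-transitive graphs, taking into account the distances between the parts.\\

\noindent
{\bf Main results and outline}

\vspace{0.2cm}
\noindent
If a labeling is cut into $K$ nearly equal intervals $S_1,\dots,S_K$, then a shortest path from $S_i$ to $S_j$ has to
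pass all labels in between. Therefore
\[
\si(G)\ \ge\ \bw_K(G):=\min_{(S_1,\dots,S_K)}\ \max_{j\ge i+2}\ \frac{|S_{i+1}|+\dots+|S_{j-1}|+1}{d(S_i,S_j)},
\]
where the minimum is over the partitions into $K$ nearly equal parts (see Section \ref{sec:old}). Let $G$ be connected
and vertex-transitive. We prove the following, where $C$ denotes an absolute constant.

\begin{itemize}
\item Three parts determine the order of magnitude: $\si(G)\le C\bw_3(G)$. Moreover, $\si(G)$ has order
$n/\sqrt{\spr(G)}$, where $\spr(G)$ is the largest variance of a $1$-Lipschitz function on $G$ (Theorem
\ref{thm:three}). The constant in the first inequality is $6+o(1)$ when the dimensions of all nontrivial constituents of
the permutation representation tend to infinity (Theorem \ref{thm:six}).
\item A bounded number of parts determines the leading constant: if $0<\eps\le 1/2$ and $\eps^{-C}\le K\le n$, then
\[
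\bw_K(G)\le\si(G)\le(1+\eps)\bw_K(G),
\]
unless $G$ is $\eps$-exceptional (Theorem \ref{thm:K}). An $\eps$-exceptional graph consists of blocks of size $s$ in an
invariant cyclic order, its edges span at most $t\le1/\eps$ steps of this order, and $2st<\si(G)<2st+s$.
\item For the same $K$, without exception, $\si(G)\le(3/2+\eps)\bw_K(G)$. The constant $3/2$ cannot be lowered.
\end{itemize}

No assumption is made on the degree, the diameter, or the structure of the automorphism group. To our knowledge, no
characterization of the bandwidth of vertex-transitive graphs up to a constant factor was known before. The constants in
our proofs are very large, and we do not claim that $\bw_K$ can be computed efficiently in general.

The proof turns a coarse partition into a labeling. We regard the partition as a Lipschitz function whose values are
evenly distributed at a coarse scale, and we perturb this function repeatedly so that they become evenly distributed at
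finer and finer scales. The perturbations are built from random translates of the initial function, and the total
increase of the Lipschitz constant is small. The process can only get stuck if the graph is one-dimensional at some
scale, and in that case we recover the ring structure.

Section \ref{sec:prelim} contains the definitions, and Section \ref{sec:old} the lower bounds and their relation to
earlier work. The main results are proved in Section \ref{sec:new}. In Section \ref{sec:appl} we apply them to powers,
products, and approximation.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and definitions}

Throughout, $G=(V,E)$ is a connected graph on $n\ge3$ vertices with distance function $d$. The distance between two sets
is the least distance between their elements. In the power $G^k$, two distinct vertices are adjacent if their distance
in $G$ is at most $k$. A {\em labeling} is a bijection $\phi:V\to\{1,\dots,n\}$. For $f:V\to\R$ we put
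\[
\Lip(f):=\max_{\{x,y\}\in E}|f(x)-f(y)|,
\]
so that $\si(G)$ is the minimum of $\Lip(\phi)$ over all labelings.

We write $\mu(A):=|A|/n$ for the {\em measure} of $A\subseteq V$, and $X,Y$ denote independent uniformly random vertices.
The {\em spread constant} of Alon, Boppana, and Spencer \cite{ABS} is
\[
\spr(G):=\max\{\Var f(X):\Lip(f)\le1\}.
\]
For $\theta\in\R/\Z$ we denote by $\|\theta\|$ the distance from $\theta$ to $0$, and $a_+:=\max\{a,0\}$. The constants
implied by $O(\cdot)$ and $\Theta(\cdot)$ are absolute unless stated otherwise.

\begin{deff}
Let $r,\kappa>0$. A function $f:V\to\R$ is {\em $(r,\kappa)$-flat} if
$\mu\big(f^{-1}([jr,(j+1)r))\big)\le\kappa r$ for all $j\in\Z$.
\end{deff}

An interval $I$ of length $a$ meets at most $a/r+2$ of these intervals. So if $f$ is $(r,\kappa)$-flat, then
\begin{equation}\label{eq:interval}
\mu(f^{-1}(I))\le\kappa(a+2r).
\end{equation}
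By labeling the vertices in order of their values under $f$, we obtain from \eqref{eq:interval} that
\begin{equation}\label{eq:sort}
\si(G)\le\kappa n\,(\Lip(f)+2r).
\end{equation}

\subsection{Symmetry in graphs}

Let $\Gamma$ be the automorphism group of $G$. The graph is {\em vertex-transitive} if $\Gamma$ has a single orbit on
$V$. The following notion is taken from the work of DeVos and Mohar \cite{DM} on small separations.

\begin{deff}
A vertex-transitive graph is {\em $(s,t)$-ring-like} if for some $M\ge3$ there is a partition of $V$ into blocks $V_i$
($i\in\Z/M\Z$) of size $s$ such that
\begin{enumerate}[(i)]
\item every automorphism permutes the blocks according to a map $i\mapsto\pm i+c$, and
\item adjacent vertices lie in blocks whose indices have cyclic distance at most $t$.
\end{enumerate}
\end{deff}

If such a graph is labeled block by block in the order $V_0,V_1,V_{-1},V_2,V_{-2},\dots$, then
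\begin{equation}\label{eq:zigzag}
|\phi(x)-\phi(y)|< 2st\,d(x,y)+s\quad(x,y\in V),\qquad\text{and so}\qquad \si(G)<2st+s.
\end{equation}
The additive term $s$ cannot be seen from large distances. We will show that this is the only way in which partition
bounds lose more than a factor $1+\eps$.

\begin{deff}
A vertex-transitive graph $G$ is {\em $\eps$-exceptional} if it is $(s,t)$-ring-like for some $s,t$ with $t\le1/\eps$
and $\si(G)>2st$.
\end{deff}

Note that a graph with a primitive automorphism group can only be ring-like if it is a circulant of prime order.

\begin{example}[The ring of cliques]\label{ex:ring}
Replace each vertex of a cycle of length $M\ge5$ by a clique of size $s$, and each edge by a complete bipartite graph.
The resulting graph is $(s,1)$-ring-like and has degree $3s-1$. The bandwidth of a regular graph is at least its degree,
so here it equals $3s-1$ by \eqref{eq:zigzag}.
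\end{example}

\section{Partition bounds for the bandwidth problem}\label{sec:old}

The minimum cut problem asks for the least number of edges between two disjoint sets of prescribed sizes. If this number
is positive, then the bandwidth exceeds the number of remaining vertices, see \cite{JM,HRMP,PR,DS}. Since
$\si(G^k)\le k\si(G)$, one may apply this to any power of $G$. An argument of this kind is used, for example, by Csaba
and V\'as\'arhelyi \cite{CV}. The bound $\bw_K$ combines it with the $K$-part model of \cite{RST}.

\begin{deff}
For $3\le K\le n$, let $m_i:=\lfloor in/K\rfloor-\lfloor(i-1)n/K\rfloor$. We define
\[
\bw_K(G):=\min_{(S_1,\dots,S_K)}\ \max_{j\ge i+2}\ \frac{m_{i+1}+\dots+m_{j-1}+1}{d(S_i,S_j)},
\]
where the minimum is over all partitions of $V$ with $|S_i|=m_i$ for all $i$.
\end{deff}

In particular,
\begin{equation}\label{eq:bw3}
\bw_3(G)=\frac{m_2+1}{R}>\frac{n}{3R},
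\end{equation}
where $R$ is the largest distance between sets of sizes $m_1=\lfloor n/3\rfloor$ and $m_3=\lceil n/3\rceil$.
Equivalently, $R$ is the least $k$ for which the minimum cut problem in $G^k$ with these sizes has a positive optimum.

\begin{prop}\label{prop:lower}
Every connected graph satisfies $\si(G)\ge\bw_K(G)$ for $3\le K\le n$, and $\si(G)^2\ge(n^2-1)/(12\spr(G))$.
\end{prop}

\begin{proof}
Let $\phi$ be an optimal labeling, so that $|\phi(x)-\phi(y)|\le\si(G)d(x,y)$. For the first inequality, cut
$\{1,\dots,n\}$ into consecutive intervals of lengths $m_1,\dots,m_K$. For the second, note that
$\Var\phi(X)=(n^2-1)/12$.
\end{proof}

Without symmetry there is no converse. A clique on $\lfloor\sqrt n\rfloor$ vertices with a pendant path has $\bw_K\le1$
for fixed $K$ and large $n$, whereas its bandwidth is about $\sqrt n$.

The general upper bounds that we know of do not give a converse for vertex-transitive graphs either. The upper bound
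obtained from a partition in \cite[Thm.~2]{RST} is at least the size of a part, so it can only be close to the bandwidth
if the number of parts is of order $n/\si(G)$ or more. The bound in terms of separators by B\"ottcher et al.\
\cite{BPTW} is never of smaller order than $n/\log n$. Feige \cite{Fe} proved that the local density bound is tight
within a polylogarithmic factor. That factor cannot be made constant for vertex-transitive graphs, since Cayley expanders
of bounded degree have local density $O(n/\log n)$ and bandwidth of order $n$.

\section{New upper bounds for the bandwidth problem}\label{sec:new}

From now on $G$ is vertex-transitive. In Sections \ref{sec:noise}--\ref{sec:iterate} we fix a number $\eta>0$ and a
function $g:V\to[0,1]$ such that
\begin{equation}\label{eq:g}
\Lip(g)\le\eta\qquad\text{and}\qquad\E|g(X)-g(Y)|\ge\tfrac1{100}.
\end{equation}

\subsection{An invariant metric and a random perturbation}\label{sec:noise}

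For $\gamma$ uniformly distributed in $\Gamma$, let
\[
\rho(x,y):=\E_\gamma|g(\gamma x)-g(\gamma y)|,\qquad\beta(u):=\mu(\{y:\rho(x,y)\le u\}).
\]
Then $\rho$ is a $\Gamma$-invariant pseudometric, so $\beta(u)$ does not depend on $x$. Adjacent vertices have
$\rho\le\eta$, and some pair has $\rho\ge1/100$, because $\E\rho(X,Y)=\E|g(X)-g(Y)|$.

The next lemma uses a standard device from metric embeddings, see, e.g., Rao \cite{Rao}: take a random partition, give
the cells independent values, and damp these values near the boundaries.

\begin{lem}\label{lem:noise}
Let $0<\tau,u\le1$. There is a random function $h:V\to[0,1]$, always satisfying $\Lip(h)\le2\eta/(\tau^2u)$, such that
in total variation distance
\begin{enumerate}[(i)]
\item $h(x)$ is within $2\tau$ of the uniform distribution on $[0,1]$, for every $x$, and
\item $(h(x),h(y))$ is within $5\tau$ of the uniform distribution on $[0,1]^2$, whenever $\rho(x,y)>u$.
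\end{enumerate}
\end{lem}

\begin{proof}
Let $N:=\lceil1/(\tau u)\rceil\le2/(\tau u)$. Choose $\gamma_1,\dots,\gamma_N\in\Gamma$ and $c_1,\dots,c_N\in[0,1]$
independently and uniformly. The $N$ sets $\{x:g(\gamma_ix)>c_i\}$ cut $V$ into cells. Give each cell an independent
uniform value in $[0,1]$, and let $U(x)$ be the value of the cell of $x$. Define
\[
h(x):=U(x)\,\omega(x),\qquad\omega(x):=\min\Big\{1,\frac N\tau\min_i|g(\gamma_ix)-c_i|\Big\}.
\]
Let $x$ and $y$ be adjacent. If they are in the same cell, then $|h(x)-h(y)|\le\Lip(\omega)\le N\eta/\tau$. If not, then
some $c_i$ lies between $g(\gamma_ix)$ and $g(\gamma_iy)$, and both $h(x)$ and $h(y)$ lie in $[0,N\eta/\tau]$. This
proves the bound on $\Lip(h)$.

For every $x$ we have $\omega(x)<1$ with probability at most $2\tau$, which gives (i). Each of the $N$ sets separates two
vertices $x$ and $y$ with probability $\rho(x,y)$. If $\rho(x,y)>u$, they are therefore in the same cell with probability
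at most $e^{-Nu}\le e^{-1/\tau}\le\tau$. This gives (ii).
\end{proof}

\subsection{Passing to a finer scale}

If the balls of $\rho$ are small, then we can make a flat function flat at a finer scale, at almost no cost.

\begin{lem}\label{lem:refine}
Let $0<\eps\le1/2000$, $r>0$, and $\kappa\ge1/2$. Suppose that $u:=\eps^{-23}r\le1$ and $\beta(u)\le\eps^9r$. If $f$ is
$(r,\kappa)$-flat, then there is an $(\eps r,(1+7\eps)\kappa)$-flat function $f'$ with
\[
\Lip(f')\le\frac{\Lip(f)+\eps\eta}{1-\eps}.
\]
\end{lem}

\begin{proof}
Put $r':=\eps r$, $a:=r/\eps$, $w:=r/\eps^2$, and $\tau:=\eps^{10}$. Let $h_k$ ($k\in\Z$) be independent copies of the
function in Lemma \ref{lem:noise}. For each vertex $x$, define $\xi_x:\R\to[0,a]$ by
\[
\xi_x((k+\lambda)w):=a\big((1-\lambda)h_k(x)+\lambda h_{k+1}(x)\big)\qquad(k\in\Z,\ 0\le\lambda<1).
\]
The slopes of $\xi_x$ are at most $a/w=\eps$ in absolute value. Hence $F_x(z):=z+\xi_x(z)$ is an increasing bijection of
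$\R$ with slopes in $[1-\eps,1+\eps]$. We define
\[
f'(x):=F_x^{-1}(f(x)).
\]
If $x$ and $y$ are adjacent, then $|F_x(z)-F_y(z)|\le2a\eta/(\tau^2u)=2\eps^2\eta\le\eps\eta$ for all $z$, and therefore
\[
(1-\eps)|f'(x)-f'(y)|\le|F_x(f'(x))-F_x(f'(y))|\le|f(x)-f(y)|+\eps\eta.
\]
So the bound on $\Lip(f')$ always holds. We show that $f'$ is flat with positive probability.

Fix $z=(k+\lambda)w\in r'\Z$ and let $I:=[z,z+(1+\eps)r')$. Let $Z_x$ be the indicator of the event
$f(x)-\xi_x(z)\in I$, and let $Z:=\frac1n\sum_xZ_x$. If $f'(x)\in[z,z+r')$, then $Z_x=1$, so it suffices to bound $Z$.

Let $\zeta:=a((1-\lambda)U+\lambda U')$, where $U$ and $U'$ are independent and uniform on $[0,1]$. Let $p_x$ be the
probability that $f(x)-\zeta\in I$, and let $p:=\frac1n\sum_xp_x$. If we condition on the one of $U,U'$ that has the
smaller coefficient, then $\zeta$ is uniform on an interval of length $a'\ge a/2$. By \eqref{eq:interval}, the density of
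$f(X)-\zeta$ is therefore at most $\kappa(a'+2r)/a'\le(1+4\eps)\kappa$. Thus
\begin{equation}\label{eq:mean}
p\le(1+\eps)(1+4\eps)\kappa r'.
\end{equation}
Both $Z_x$ and $p_x$ vanish outside $W:=f^{-1}([z,z+a+r])$, and $\mu(W)\le\kappa(a+3r)\le2\kappa a$. By Lemma
\ref{lem:noise}, applied to $h_k$ and $h_{k+1}$, we have $|\E Z_x-p_x|\le4\tau$, and $|\E Z_xZ_y-p_xp_y|\le10\tau$ if
$\rho(x,y)>u$. For such pairs $\E(Z_x-p_x)(Z_y-p_y)\le18\tau$, and for the other pairs this expectation is at most $1$.
It follows that
\[
\E(Z-p)^2\le18\tau\mu(W)^2+\beta(u)\mu(W)\le72\eps^8\kappa^2r^2+2\eps^8\kappa r^2\le76\eps^8\kappa^2r^2.
\]
Call $z$ {\em bad} if $Z>p+\eps\kappa r'$. By Markov's inequality, this has probability at most $76\eps^4$.

Let $B_k$ be the event that some $z\in r'\Z\cap[kw,(k+1)w)$ is bad. There are at most $2\eps^{-3}$ such $z$, so $B_k$ has
probability at most $152\eps<1/(3e)$. The event $B_k$ depends only on $h_k$ and $h_{k+1}$, so it is independent of the
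family of all $B_j$ with $|j-k|\ge2$. Since $f$ is bounded, only finitely many $B_k$ are nonempty. By the Lov\'asz local
lemma (see \cite{AS}), with positive probability no $z$ is bad. In that case \eqref{eq:mean} gives
$Z\le(1+7\eps)\kappa r'$ for all $z\in r'\Z$.
\end{proof}

\subsection{Large balls force a ring}

Next we describe the graphs to which Lemma \ref{lem:refine} does not apply. The first two steps of the proof below adapt
the elementary argument of Benjamini, Finucane, and Tessera \cite[Section 4]{BFT}, who showed that vertex-transitive
graphs with nearly linear diameter converge to a circle. The third step, in the spirit of Turing \cite{Tu}, turns an
approximate action on a circle into an exact one. The fourth step determines the exact speed at which $G$ moves around
this circle.

\begin{lem}\label{lem:ring}
There is an absolute constant $u_0>0$ with the following property. If $\eta\le u\le u_0$ and $\beta(u)>u^{1.1}$, then
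$G$ is $(s,t)$-ring-like for some $s,t$ with
\[
\E\Big(|g(X)-g(Y)|-\frac{\eta n}{2st}\Big)_+=O(\sqrt u).
\]
\end{lem}

\begin{proof}
We assume throughout that $u_0$ is small enough. Let $H$ be the graph on $V$ in which distinct $x,y$ are adjacent if
$\rho(x,y)\le u$. It is $\Gamma$-invariant and contains $G$. Since $\rho\le u\,d_H$, its diameter $D$ is at least
$1/(100u)$. In Steps 1--3, all distances and balls refer to $H$.

\medskip\noindent
{\em Step 1: a scale without branching.} Let $\beta_H(k)$ be the measure of a ball of radius $k$, so
$\beta_H(1)=\beta(u)$. By placing disjoint balls along a shortest path of length $D$, we see that
$\beta_H(k)\le(2k+1)/D$.

A {\em $T$-tripod} consists of a center and three vertices at distance exactly $T$ from it, whose mutual distances are at
least $T$. Let $k_j:=(3^j-1)/2$. If there is a $3^j$-tripod, then the balls of radius $k_j$ around its four vertices are
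disjoint, and they lie in the ball of radius $k_{j+1}$ around its center. Hence $\beta_H(k_{j+1})\ge4\beta_H(k_j)$.

Define $J$ by $3^J\le u^{-1/2}<3^{J+1}$. If there were a $3^j$-tripod for every $j=1,\dots,J$, then, as $\log_34>1.26$,
\[
\beta(u)\le4^{-J}\,3^{J+1}/D\le400u(3/4)^{J+1}\le400u^{1.13}\le u^{1.1}.
\]
So there is a positive integer $T\le u^{-1/2}$ for which $H$ has no $T$-tripod. Note that $D\ge20T$.

\medskip\noindent
{\em Step 2: an isometric cycle.} Let $P=(p_{-10T},\dots,p_{10T})$ be a shortest path. For each vertex $x$, choose a
nearest vertex $p_{\pi(x)}$ of $P$. If $d_H(x,P)=T$, then $|\pi(x)|>9T$, since otherwise $x$ and $p_{\pi(x)\pm T}$ would
form a tripod with center $p_{\pi(x)}$. Thus
\begin{equation}\label{eq:exit}
d_H(x,P)=T\quad\text{implies}\quad d_H(x,p_0)>8T.
\end{equation}
Let $W:=\{x:d_H(x,P)<T\}$. Call an edge $\{x,y\}$ of $H$ {\em marked} if $x,y\in W$ and $\pi(x)\le0<\pi(y)$. For such an
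edge $\pi(y)-\pi(x)\le2T$, so both ends are within distance $3T$ of $p_0$.

By transitivity there is a vertex $o$ at distance $D$ from $p_0$. A shortest path from $p_{\pm10T}$ to $o$ has no marked
edge, since otherwise its length would be at least $7T+(D-3T)>D$. The path $P$ has exactly one marked edge. So there is a
closed walk that uses marked edges an odd number of times. Let $L=(z_i)_{i\in\Z/\ell\Z}$ be a shortest one. Then
$d_H(z_i,z_j)$ equals the cyclic distance between $i$ and $j$. Indeed, a shorter path would split $L$ into two shorter
closed walks, one of which is again odd.

A closed walk inside $W$ uses marked edges an even number of times. So $L$ contains both an end of a marked edge and a
vertex outside $W$, and hence also a vertex at distance exactly $T$ from $P$. By \eqref{eq:exit}, two vertices of $L$ are
more than $5T$ apart, and so $\ell>10T$. Now every vertex is at distance less than $T$ from $L$. Otherwise some $x$ is at
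distance exactly $T$ from $L$, with nearest vertex $z_i$ say, and then $x$ and $z_{i\pm T}$ form a tripod with center
$z_i$.

It follows that $\ell\ge2D-4T\ge D$, so $\delta:=T/\ell\le100\sqrt u$. Put $\alpha(x):=i/\ell\in\R/\Z$, where $z_i$ is a
vertex of $L$ nearest to $x$. Then
\begin{equation}\label{eq:alpha}
\big|\,\|\alpha(x)-\alpha(y)\|-d_H(x,y)/\ell\,\big|\le2\delta\qquad(x,y\in V).
\end{equation}

\medskip\noindent
{\em Step 3: an equivariant map to the circle.} Let $e(x):=(\cos2\pi\alpha(x),\sin2\pi\alpha(x))^{\mathrm T}$ and
$\Sigma:=\E\,e(X)e(X)^{\mathrm T}$. Twenty balls of radius $\ell/20$ with centers on $L$ cover $V$, so every ball of this
radius has measure at least $1/20$. By \eqref{eq:alpha}, for every unit vector $q\in\R^2$ there is such a ball on which
$q^{\mathrm T}e(x)\ge1/2$. Hence both eigenvalues of $\Sigma$ are at least $1/80$.

Consider the symmetric kernels
\[
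Q(x,y):=\cos(2\pi d_H(x,y)/\ell),\qquad Q_0(x,y):=e(x)^{\mathrm T}e(y),
\]
as operators on $L^2(\mu)$; thus $(Q\psi)(x)=\E\,Q(x,Y)\psi(Y)$. The kernel $Q$ is $\Gamma$-invariant. By
\eqref{eq:alpha}, $Q-Q_0$ is $O(\delta)$ entrywise, and hence also in operator norm. The nonzero eigenvalues of $Q_0$ are
those of $\Sigma$. So $Q$ has two eigenvalues $\lambda_1,\lambda_2\ge1/100$, and all others are $O(\delta)$ in absolute
value. Let $\psi_1,\psi_2$ be corresponding orthonormal eigenfunctions, and put
\[
\Psi(x):=(\sqrt{\lambda_1}\psi_1(x),\sqrt{\lambda_2}\psi_2(x))^{\mathrm T},\qquad Q_1(x,y):=\Psi(x)^{\mathrm T}\Psi(y).
\]
The operator $Q_1$ is a polynomial in $Q$, so its kernel is $\Gamma$-invariant, and $Q_1-Q_0$ has norm $O(\delta)$.

At every vertex we have $\lambda_i\psi_i=Q\psi_i=Q_0\psi_i+O(\delta)$. Hence $\Psi(x)=Ae(x)+O(\delta)$ for all $x$, where
$A$ is a $2\times2$ matrix with entries $O(1)$. It follows that the kernel $e(x)^{\mathrm T}(A^{\mathrm T}A-I)e(y)$ has
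operator norm $O(\delta)$. This norm equals that of $\Sigma^{1/2}(A^{\mathrm T}A-I)\Sigma^{1/2}$, so
$A^{\mathrm T}A=I+O(\delta)$. After multiplying $\Psi$ by an orthogonal matrix, we may therefore assume that
$\Psi(x)=e(x)+O(\delta)$ for all $x$.

Since $Q_1$ is invariant and the vectors $\Psi(x)$ span $\R^2$, there is for each $\gamma\in\Gamma$ a unique orthogonal
matrix $A_\gamma$ with $\Psi(\gamma x)=A_\gamma\Psi(x)$ for all $x$. Let $2\pi\theta(x)$ be the argument of $\Psi(x)$.
Then $\chi(\gamma):=\det A_\gamma$ defines a homomorphism $\Gamma\to\{\pm1\}$, and $\theta:V\to\R/\Z$ satisfies
\begin{equation}\label{eq:theta}
\|\theta(x)-\alpha(x)\|=O(\delta),\qquad\theta(\gamma x)=\chi(\gamma)\theta(x)+c_\gamma
\end{equation}
for certain constants $c_\gamma$.

\medskip\noindent
{\em Step 4: the blocks.} For $x,y$ adjacent in $G$, let the {\em displacement} $\Delta(x,y)$ be the representative of
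$\theta(y)-\theta(x)$ of least absolute value. Then $\Delta(x,y)=O(\delta)$ and
$\Delta(\gamma x,\gamma y)=\chi(\gamma)\Delta(x,y)$.

The kernel $\Gamma^+$ of $\chi$ has one or two orbits. Suppose that it has two, $V^+$ and $V^-$; these are interchanged
by every element outside $\Gamma^+$. Let $a$ and $b$ be the least and the largest displacement of an edge from $V^+$ to
$V^-$. We add $(a+b)/4$ to $\theta$ on $V^+$ and subtract it on $V^-$. This preserves \eqref{eq:theta}, and the two
extreme displacements become $\pm(b-a)/2$.

In either case, let $v=O(\delta)$ now be the largest displacement. It is positive because $G$ is connected and $\theta$
is not constant. We claim that every vertex has a neighbor in $G$ at displacement $v$ and one at displacement $-v$. By
transitivity it suffices to find one such vertex. If $\Delta(x,y)=v$ for some $x,y$ in the same orbit of $\Gamma^+$, then
$\Delta(y,x)=-v$, and every vertex of this orbit will do. Otherwise both $v$ and $-v$ occur on edges from $V^+$ to $V^-$,
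and every vertex of $V^+$ will do.

By \eqref{eq:theta}, $\Gamma$ permutes the nonempty fibers of $\theta$ transitively, so they have a common size $s$.
Number them $V_0,\dots,V_{M-1}$ in cyclic order; $\Gamma$ acts on the indices by rotations and reflections. By the claim,
rotation over $v$ preserves $\theta(V)$, so it shifts the indices by a constant $t$ with $1\le t<M$. The $M$ arcs
$(z,z+v]$ with $z\in\theta(V)$ cover the circle exactly $t$ times. Hence
\[
v=t/M=st/n,
\]
and in particular $M\ge3$. An edge has displacement at most $v$ in absolute value, so it spans at most $t$ steps. Thus
$G$ is $(s,t)$-ring-like.

Finally, let $x,y\in V$. From $x$ we can take at most $1/(2v)=n/(2st)$ steps in $G$, all with displacement $v$ or all with
displacement $-v$, and reach a vertex $z$ with $\|\theta(z)-\theta(y)\|\le v$. By \eqref{eq:alpha} and \eqref{eq:theta},
$d_H(z,y)=O(\delta\ell)=O(T)$, so $\rho(z,y)=O(\sqrt u)$. Since $|g(\gamma x)-g(\gamma z)|\le\eta n/(2st)$ for all
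$\gamma$, we obtain
\[
\E_\gamma\Big(|g(\gamma x)-g(\gamma y)|-\frac{\eta n}{2st}\Big)_+\le\rho(z,y)=O(\sqrt u).
\]
Averaging over $x$ and $y$ finishes the proof.
\end{proof}

\subsection{From a flat function to a labeling}\label{sec:iterate}

We now combine the two lemmas. The point of the following proposition is that, in contrast to \eqref{eq:sort}, the scale
$r$ may be arbitrarily large compared with the Lipschitz constant.

\begin{prop}\label{prop:main}
There is an absolute constant $r_0>0$ with the following property. Let $g$ and $\eta$ satisfy \eqref{eq:g}. Let $f$ be
$(r,\kappa)$-flat with $r\le r_0$ and $\kappa\ge1/2$, and let $\lambda\ge\max\{\Lip(f),\eta\}$. Then at least one of the
following holds:
\begin{enumerate}[(a)]
\item $\si(G)\le(1+O(r^{1/400}))\,\kappa\lambda n$;
\item $G$ is $(s,t)$-ring-like for some $s,t$ with $\E\big(|g(X)-g(Y)|-\frac{\eta n}{2st}\big)_+=O(r^{1/4})$.
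\end{enumerate}
\end{prop}

\begin{proof}
Let $r_1:=r$, and for $j\ge1$ define
\[
\eps_j:=r_j^{1/400},\qquad u_j:=\eps_j^{-23}r_j=\eps_j^{377},\qquad r_{j+1}:=\eps_jr_j.
\]
For $r_0$ small enough we have $\eps_1\le1/2000$, $\eps_{j+1}\le\eps_j/2$, and $u_j\le\sqrt r\le u_0$. Let $J$ be the
least index with $u_J<\eta$. If $\beta(u_j)>u_j^{1.1}$ for some $j<J$, then Lemma \ref{lem:ring} gives (b).

Otherwise $\beta(u_j)\le\eps_j^{414}\le\eps_j^9r_j$ for all $j<J$, and we can apply Lemma \ref{lem:refine} for
$j=1,\dots,J-1$ in turn. The $j$-th application multiplies $\kappa$ by $1+7\eps_j$, and the bound $\lambda$ by at most
$(1+\eps_j)/(1-\eps_j)$. Since $\sum_j\eps_j\le2\eps_1$, we end with an $(r_J,(1+O(\eps_1))\kappa)$-flat function whose
Lipschitz constant is at most $(1+O(\eps_1))\lambda$. As $r_J\le\eps_1u_J<\eps_1\lambda$, inequality \eqref{eq:sort}
gives (a).
\end{proof}

\subsection{The bound with three parts}

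Let $R^*$ be the largest distance between two sets of measure at least $1/9$. Since $\lfloor n/3\rfloor\ge n/9$, we have
$R^*\ge R\ge1$, with $R$ as in \eqref{eq:bw3}.

\begin{thm}\label{thm:three}
Every connected vertex-transitive graph $G$ on $n\ge3$ vertices satisfies
\[
\si(G)=\Theta(\bw_3(G))=\Theta(n/R^*)=\Theta\big(n/\sqrt{\spr(G)}\big),
\]
with absolute implied constants.
\end{thm}

\begin{proof}
Let $A$ and $B$ be sets of measure at least $1/9$ at distance $R^*$. The function $g(x):=\min\{1,d(x,A)/R^*\}$ satisfies
\eqref{eq:g} with $\eta=1/R^*$. Fix an absolute constant $r\le r_0$ so small that the term $O(r^{1/4})$ in Proposition
\ref{prop:main}(b) is at most $1/200$. Every function is $(r,1/r)$-flat, so we can apply the proposition with $f=g$,
$\kappa=1/r$, and $\lambda=\eta$. In case (a) we get $\si(G)=O(\eta n)$. In case (b) we get $\eta n/(2st)\ge1/200$, so
$\si(G)<3st\le300\eta n$ by \eqref{eq:zigzag}. Thus $\si(G)=O(n/R^*)$. Conversely,
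$\si(G)\ge\bw_3(G)>n/(3R^*)$ by Proposition \ref{prop:lower} and \eqref{eq:bw3}.

In view of Proposition \ref{prop:lower}, it remains to show that $\spr(G)=O((R^*)^2)$. For nonempty $S\subseteq V$, let
$S^+:=\{x:d(x,S)\le R^*\}$. We claim that
\begin{equation}\label{eq:double}
\mu(S^+)\le1/2\quad\text{implies}\quad\mu(S)\le\mu(S^+)/2.
\end{equation}
Suppose not, and let $N:=\lfloor1/(2\mu(S^+))\rfloor\ge1/(4\mu(S^+))$, so that $N\mu(S)>1/8$. By choosing them at random,
we find $N$ translates of $S$ whose union $U$ has measure at least $1-e^{-1/8}>1/9$. But $\mu(U^+)\le1/2$, and the
distance between $U$ and $V\setminus U^+$ exceeds $R^*$. This contradiction proves \eqref{eq:double}.

Now let $f$ have median $0$ and $\Lip(f)\le1$. By \eqref{eq:double} and induction, the sets $\{f>kR^*\}$ and
$\{f<-kR^*\}$ have measure at most $2^{-k-1}$ for $k=0,1,2,\dots$. Hence $\Var f(X)=O((R^*)^2)$.
\end{proof}

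For most of the families considered in \cite{DS} the constant is in fact small. Let $\nu(G)$ be the least dimension of a
nonzero $\Gamma$-invariant subspace of $\R^V$ that is orthogonal to the constant functions. For Johnson graphs, connected
Kneser graphs, and Hamming graphs over at least three symbols, $\nu(G)$ is at least the smallest nontrivial multiplicity
of the Johnson or Hamming scheme, which tends to infinity with $n$.

\begin{thm}\label{thm:six}
Every connected vertex-transitive graph $G$ on $n\ge3$ vertices satisfies
\[
\si(G)\le\big(6+O(\nu(G)^{-1/8000})\big)\bw_3(G).
\]
\end{thm}

\begin{proof}
By Theorem \ref{thm:three} we may assume that $\nu:=\nu(G)$ is large. Then $G$ is not ring-like, since otherwise the
functions with values $\cos(2\pi i/M)$ and $\sin(2\pi i/M)$ on $V_i$ would show that $\nu\le2$.

We use the mixing argument of Gowers \cite{Go}. For $A,B\subseteq V$ we have
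\begin{equation}\label{eq:mix}
\E_\gamma\big(\mu(A\cap\gamma B)-\mu(A)\mu(B)\big)^2\le1/\nu.
\end{equation}
Indeed, let $\psi_\gamma:=1_{\gamma B}-\mu(B)$. The kernel $Q(x,y):=\E_\gamma\psi_\gamma(x)\psi_\gamma(y)$ defines an
invariant positive semidefinite operator on $L^2(\mu)$, with trace at most $1$, that annihilates the constants. Its
nonzero eigenvalues have multiplicity at least $\nu$, so they are at most $1/\nu$. The left side of \eqref{eq:mix} is
$\langle1_A,Q1_A\rangle$.

Let $S_1$ and $S_3$ be sets of sizes $\lfloor n/3\rfloor$ and $\lceil n/3\rceil$ at distance $R$, and let
$g(x):=\min\{1,d(x,S_1)/R\}$. This satisfies \eqref{eq:g} with $\eta=1/R$. Let $\phi$ be an optimal labeling, let
$N:=\lfloor\nu^{1/10}\rfloor$, and put
\[
A_i:=\{x:\lfloor Ng(x)\rfloor=i\}\ \ (0\le i\le N),\qquad B_j:=\{x:\lceil N\phi(x)/n\rceil=j\}\ \ (1\le j\le N).
\]
We have $\mu(B_j)\le1/N+1/n$ and $n>\nu\ge N^{10}$. By summing \eqref{eq:mix} over all pairs $(A_i,B_j)$, we find a
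$\gamma$ such that $\mu(A_i\cap\gamma B_j)\le\mu(A_i)/N+3N^{-4}$ for all $i,j$. Define
\[
f(x):=g(x)+\phi(\gamma^{-1}x)/n.
\]
On $A_i\cap\gamma B_j$ we have $|f-(i+j)/N|\le1/N$. For a fixed value of $i+j$, the index $i$ cannot take both values $0$
and $N$, and $\mu(A_0),\mu(A_N)\ge1/3-1/n$. So the sets $A_i\cap\gamma B_j$ with a fixed value of $i+j$ have total measure
at most $(2/3+O(1/N))/N$. Hence $f$ is $(r,2/3+O(r))$-flat for $r:=N^{-1/2}$.

Proposition \ref{prop:main}, with $\lambda=1/R+\si(G)/n$, now gives
\[
\si(G)\le\big(\tfrac23+O(r^{1/400})\big)\big(n/R+\si(G)\big).
\]
Thus $\si(G)\le(2+O(r^{1/400}))\,n/R$, and the result follows from \eqref{eq:bw3}.
\end{proof}

\subsection{The bound with more parts}

We first show that a labeling which is good only at large distances, and only on most of the vertices, can be replaced
by one that is good on every edge.

\begin{thm}\label{thm:robust}
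There is an absolute constant $C_0$ with the following property. Let $G$ be a connected vertex-transitive graph, and let
$0<\eps\le1/2$, $1/n\le\delta\le\eps^{C_0}$, and $b>0$. Suppose that there are a labeling $\phi$ and a set $V'$ with
$\mu(V')\ge1-\delta$ such that
\begin{equation}\label{eq:coarse}
|\phi(x)-\phi(y)|\le b\,d(x,y)+\delta n\qquad(x,y\in V').
\end{equation}
Then $\si(G)\le(3/2+\eps)b$. If $G$ is not $\eps$-exceptional, then $\si(G)\le(1+\eps)b$.
\end{thm}

\begin{proof}
Let $\eta:=b/n$, $r:=\sqrt\delta$, and
\[
g(x):=\min\Big\{1,\ \frac1n\min_{y\in V'}\big(\phi(y)+b\,d(x,y)\big)\Big\}.
\]
Then $\Lip(g)\le\eta$, and \eqref{eq:coarse} gives $\phi(x)/n-\delta\le g(x)\le\phi(x)/n$ for $x\in V'$. The preimage
under $g$ of an interval of length $r$ thus has measure at most $r+2\delta+1/n$, so $g$ is $(r,1+3r)$-flat.

For $4\delta\le p\le1/4$, consider the vertices of $V'$ with labels at most $pn$, and those with labels above $(1-p)n$.
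Both sets have measure at least $p-2\delta$, and the values of $g$ on the two sets differ by at least $1-2p-\delta$.
Taking $p=1/4$ shows that \eqref{eq:g} holds if $C_0$ is large.

We apply Proposition \ref{prop:main} with $f=g$ and $\lambda=\eta$. In case (a) we get $\si(G)\le(1+\eps)b$ if $C_0$ is
large. In case (b) we take $p:=r^{1/12}$ and find that
\[
\frac{p^2}{4}\Big(1-3p-\frac b{2st}\Big)\le O(p^3).
\]
So $b/(2st)\ge1-O(p)$, and for large $C_0$ this gives $2st\le(1+\eps/3)b$. By \eqref{eq:zigzag},
\[
\si(G)<\Big(1+\frac1{2t}\Big)\Big(1+\frac\eps3\Big)b\le\Big(\frac32+\eps\Big)b.
\]
If moreover $\si(G)>(1+\eps)b$, then $\si(G)>2st$, and $t\le1/\eps$ because $(1+\eps/2)(1+\eps/3)\le1+\eps$. So in that
case $G$ is $\eps$-exceptional.
\end{proof}

\begin{thm}\label{thm:K}
Let $G$ be a connected vertex-transitive graph, let $0<\eps\le1/2$, and let $4\eps^{-C_0}\le K\le n$. Then
\[
\bw_K(G)\le\si(G)\le(3/2+\eps)\bw_K(G),
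\]
and if $G$ is not $\eps$-exceptional, then
\[
\si(G)\le(1+\eps)\bw_K(G).
\]
On the other hand, for every fixed $K\ge3$ the supremum of $\si(G)/\bw_K(G)$ over all connected vertex-transitive graphs
on at least $K$ vertices is at least $3/2$.
\end{thm}

\begin{proof}
Take a partition $(S_1,\dots,S_K)$ that attains $\bw_K(G)$, and label its parts one after the other. Since
$m_i\le2n/K$, this labeling satisfies \eqref{eq:coarse} with $V'=V$, $b=\bw_K(G)$, and $\delta=4/K$. The upper bounds now
follow from Theorem \ref{thm:robust}, and the lower bound is in Proposition \ref{prop:lower}.

For the last statement, let $G$ be the graph of Example \ref{ex:ring} with $M>K$, and cut the labeling in
\eqref{eq:zigzag} into $K$ intervals. For $j\ge i+2$, the number $w:=m_{i+1}+\dots+m_{j-1}+1$ satisfies
$sM/K<w\le2s\,d(S_i,S_j)+s$. Hence $\bw_K(G)\le2s/(1-K/M)$, whereas $\si(G)=3s-1$. Now let $s$ and $M$ tend to infinity.
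\end{proof}

\section{Applications}\label{sec:appl}

\subsection{Powers and treewidth}

The inequality $\si(G^k)\le k\si(G)$ holds for every graph. For vertex-transitive graphs it is nearly an equality, as
long as the left side is a small fraction of $n$. We write $\tw$ for treewidth.

\begin{cor}
Let $G$ be a connected vertex-transitive graph.
\begin{enumerate}[(i)]
\item If $0<\eps\le1/2$ and $\si(G^k)\le\eps^{C_0}n$, then $k\si(G)\le(3/2+\eps)\si(G^k)$. If in addition $G$ is not
$\eps$-exceptional, then $k\si(G)\le(1+\eps)\si(G^k)$.
\item $\si(G)=\Theta\big(\max_{k\ge1}\tw(G^k)/k\big)$.
\end{enumerate}
\end{cor}

\begin{proof}
An optimal labeling of $G^k$ satisfies $|\phi(x)-\phi(y)|\le\si(G^k)\lceil d(x,y)/k\rceil$. So (i) follows from Theorem
\ref{thm:robust} with $b=\si(G^k)/k$ and $\delta=\si(G^k)/n$.

For (ii), note first that $\tw(G^k)\le\si(G^k)\le k\si(G)$. Now let $k=R^*$. One can delete at most $\tw(G^k)+1$ vertices
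from $G^k$ and split the rest into two sets of size at most $2n/3$ with no edges between them \cite{RS}. If
$\tw(G^k)+1\le n/6$, both sets would have measure at least $1/6$ and their distance in $G$ would exceed $R^*$. Hence
$\tw(G^k)\ge\max\{1,n/6-1\}\ge n/12$, and Theorem \ref{thm:three} applies.
\end{proof}

\subsection{Products and other families}

By Theorem \ref{thm:three}, finding the order of the bandwidth amounts to estimating a variance, and no labeling has to
be constructed.

\begin{cor}
Let $G$ be the Cartesian product of connected vertex-transitive graphs $G_1,\dots,G_k$, where $G_i$ has $n_i\ge2$
vertices. Then, with constants that depend neither on $k$ nor on the factors,
\[
\Big(\frac n{\si(G)}\Big)^2=\Theta\Big(\sum_{i=1}^k\Big(\frac{n_i}{\si(G_i)}\Big)^2\Big).
\]
\end{cor}

\begin{proof}
We have $\spr(G)=\sum_i\spr(G_i)$. Indeed, the Efron--Stein inequality (see \cite{BLM}) gives the upper bound, and the sum
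of optimal functions on the factors attains it. Now apply Theorem \ref{thm:three} to $G$ and to each factor; its last
assertion also holds for $K_2$.
\end{proof}

\begin{example}[The permutohedron]
Let $G$ be the graph on the orderings of $k\ge3$ objects, in which an edge interchanges two consecutive objects. The
number of inversions is $1$-Lipschitz and has variance $k(k-1)(2k+5)/72$. Conversely, a random ordering is obtained by
sorting $k$ independent uniform variables, and changing one of these moves the ordering over distance at most $k-1$. So
$\spr(G)\le k^3/2$ by the Efron--Stein inequality. Hence $\si(G)=\Theta(k!/k^{3/2})$.
\end{example}

\subsection{Approximation for graphs with large diameter}

The SDP bound in \cite{DS} was strengthened by fixing the positions of two vertices. When the diameter is polynomially
large, it is enough to fix the order of a bounded number of vertices. This applies, for example, to connected Cayley
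graphs of abelian groups with bounded degree.

We use the following result of Tessera and Tointon \cite[Cor.~2.8]{TT}. For every $\alpha>0$ there are $D_0,A,q>0$ such
that in a connected vertex-transitive graph with diameter $D\ge\max\{D_0,n^\alpha\}$, every ball of integer radius $k$
with $1\le k\le D$ has measure at least $A^{-1}(k/D)^q$.

\begin{cor}
Fix $\alpha>0$ and $0<\eps\le1/2$. There is an algorithm that, given a connected vertex-transitive graph $G$ with
diameter at least $n^\alpha$, computes a number $b$ such that
\[
b\le\si(G)\le(3/2+\eps)b,
\]
and such that $\si(G)\le(1+\eps)b$ unless $G$ is $\eps$-exceptional. It takes $O(n^3)$ steps, where the implied constant
depends on $\alpha$ and $\eps$.
\end{cor}

\begin{proof}
In this proof constants may depend on $\alpha$ and $\eps$. Graphs of bounded order are handled by exhaustive search, so
we assume that $n$, and hence the diameter $D$, is large. The balls of radius $\lfloor D/4\rfloor$ around two vertices at
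distance $D$ have measure bounded away from zero. So the distance to one of these vertices has variance of order $D^2$,
and Theorem \ref{thm:three} gives $\si(G)\le A'n/D$ for a constant $A'\ge1$.

Let $\delta:=\eps^{C_0}$ and $k:=\lfloor\delta D/(4A')\rfloor$. The algorithm computes all distances, and greedily chooses
a maximal set of {\em centers} with mutual distances larger than $k$. The balls of radius $\lfloor k/2\rfloor$ around the
centers are disjoint, so the number of centers is bounded. Each vertex is assigned to a center within distance $k$, which
partitions $V$ into cells. For every ordering of the centers, the algorithm labels the cells one after the other, and
computes the least $b$ for which \eqref{eq:coarse} holds with $V'=V$. It returns the smallest value found. This value is
positive, and Theorem \ref{thm:robust} gives the upper bounds on $\si(G)$.

To see that $b\le\si(G)$, order the centers according to an optimal labeling $\phi^*$, and let $\phi$ be the resulting
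labeling. Under $\phi^*$, a vertex and its center differ by at most $k\si(G)\le\delta n/4$. So $\phi(y)\le\phi(x)$ implies
$\phi^*(y)\le\phi^*(x)+\delta n/2$. By counting the vertices before and after $x$, we get
$|\phi(x)-\phi^*(x)|\le\delta n/2$ for all $x$. Hence $\phi$ satisfies \eqref{eq:coarse} with $\si(G)$ in place of $b$.
\end{proof}

The algorithm returns a value and not a labeling. We do not know whether the bandwidth of all vertex-transitive graphs can
be approximated within a constant factor in polynomial time. By Theorem \ref{thm:three}, this is equivalent to the same
question for the spread constant.

\end{document}
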